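\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Uhit}{\mathcal{UHIT}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ol}{\overline}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\EXD}{EXD}
\DeclareMathOperator{\EXV}{EXV}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ex}{E}

\begin{document}
\pagestyle{headings}

\title{Unsatisfiable hitting clause-sets which must grow before they can shrink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Unsatisfiable hitting clause-sets, forming the class $\Uhit$, are the partitions of the boolean cube into subcubes, written as CNFs. Each of them can be transformed into the empty clause by \emph{full subsumption resolutions}, which replace two clauses $C\cup\set{v}$, $C\cup\set{\ol v}$ by $C$, and by the inverse steps. We ask by how much the number of clauses has to rise on the way, and call this amount the \emph{excess}. An nfs-flip of Kullmann and Zhao spends one additional clause, and their results imply that one suffices if the deficiency (clauses minus variables) is at most $3$.

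We show that the maximal excess is $k^{1\pm o(1)}$ for deficiency at most $k$, and $2^{n-n^{1/2+o(1)}}$ for at most $n$ variables. The lower bounds come from clause-irreducible clause-sets, built from two parabolas over a finite field, in which every small sub-clause-set is the unique smallest hitting representation of its boolean function. These lower bounds hold for every way of rewriting inside $\Uhit$ which removes a bounded number of clauses per step, even if new variables are allowed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A clause-set is \emph{hitting} if no assignment falsifies two of its clauses, and it belongs to $\Uhit$ if every assignment falsifies exactly one. We write $c(F)$ and $n(F)$ for the numbers of clauses and variables, $\delta(F):=c(F)-n(F)$ for the deficiency, and $\bot$ for the empty clause. The simplest way to make $F\in\Uhit$ smaller is an \emph{fs-resolution} (``full subsumption''), which replaces an \emph{fs-pair} $C\cup\set{v}, C\cup\set{\ol v}$ by $C$. The inverse step is an \emph{fs-extension}; its variable $v$ may be old or new.

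Many $F\in\Uhit$ have no fs-pair. Kullmann and Zhao \cite{KZ} get around this by the \emph{nfs-flip}, an fs-extension followed by a different fs-resolution, and their analysis of deficiency $3$ rests on series of such flips. So one clause is borrowed and then returned. The question of this report is how many clauses have to be borrowed in general.

\begin{definition}\label{def:excess}
An \textbf{fs-path} is a sequence $F_0,\dots,F_m\in\Uhit$ in which every step is an fs-resolution or an fs-extension. The \textbf{excess} $\ex(F)$ of $F\in\Uhit$ is the minimum of $\max_i c(F_i)-c(F)$ over all fs-paths from $F$ to $\set{\bot}$. The maximum of $\ex(F)$ is denoted by $\EXD(k)$ for $\delta(F)\le k$, and by $\EXV(n)$ for $n(F)\le n$.
\end{definition}

\begin{example}\label{exp:small}
We write a clause as the subcube of its falsifying assignments. The clause-set $\mathcal F_3=\set{000,\ 111,\ {*}01,\ 1{*}0,\ 01{*}}$ has deficiency $2$ and no fs-pair, so its excess is at least $1$. The well-known perfect matching
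\[
 {*}000,\quad {*}111,\quad 0{*}01,\quad 1{*}10,\quad 01{*}0,\quad 10{*}1,\quad 001{*},\quad 110{*}
\]
of the $4$-cube has deficiency $4$ and no fs-pair. Its clauses have equal length, so after one fs-extension the only fs-pair is the new one. Thus its excess is at least $2$.
\end{example}

From \cite{KZ} one obtains $\EXD(1)=0$ and $\EXD(2)=\EXD(3)=1$ (Lemma \ref{lem:def3}), while $\EXD(4)\ge2$ by the example. Our main result determines the growth of both functions up to lower-order terms in the exponents (logarithms are binary):

\begin{theorem}\label{thm:main}
For $k\to\infty$ and $n\to\infty$ we have
\begin{gather*}
 k\cdot 2^{-O(\sqrt{\log k}\,\log\log k)}\ \le\ \EXD(k)\ \le\ (2k+1)\log(2k+1),\\
 2^{\,n-O(\sqrt n\,\log n)}\ \le\ \EXV(n)\ \le\ 9n\cdot 2^{\,n-\lfloor\sqrt n/2\rfloor}.
\end{gather*}
\end{theorem}

The clause-sets $F$ behind the lower bounds are clause-irreducible, and they obstruct more than the way to $\set{\bot}$. To reach \emph{any} other element of $\Uhit$ with at most $c(F)$ clauses, one has to borrow $c(F)^{1-o(1)}$ clauses. This remains true if each step may replace a bounded number of clauses in an arbitrary way, as long as we stay in $\Uhit$ (Theorem \ref{thm:barrier}).

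Clause-irreducibility and nfs-flips were studied further in \cite{PS,FHK}. The minimal size of irreducible clause-sets was recently determined in \cite{MinMax}, and we use this for the upper bound on $\EXD$. Infinite families with clauses of equal length and without fs-pairs are given in \cite{Per} and \cite[Section 2.8]{FHK}; the argument of Example \ref{exp:small} shows that they have excess at least $2$. Their geometric relatives are the cube tilings without large common faces of \cite{LS} and the rigid polyboxes of \cite{KP}. Closest in spirit to our question is the result of Brand and Sasao \cite{BS}, that the minimisation of AND-EXOR expressions by rewrite rules needs a temporary increase in size. In proof complexity our two steps are the rules of reversible resolution \cite{GHJ}. We know of no earlier study of the growth of the excess.

The upper bounds are proved in Section \ref{sec:upper}. In Section \ref{sec:parabolas} we construct a partition over a large alphabet, which is translated into a clause-set in Section \ref{sec:bits}. The lower bounds follow in Section \ref{sec:lower}.

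\section{Preliminaries}\label{sec:prelim}

Our terminology follows \cite{KZ}. A \textbf{clause} is a finite set of literals without a complementary pair $x,\ol x$, a \textbf{clause-set} $F$ is a finite set of clauses, and $\var(F)$ is its set of variables. A \textbf{cube} is a subset of $\set{0,1}^n$ obtained by fixing some coordinates; the others are \textbf{free}, and their number is the \textbf{dimension}. If $\var(F)\sse\set{1,\dots,n}$, then the assignments falsifying $C\in F$ form a cube of dimension $n-\abs C$, called a \textbf{cell} of $F$. So $F$ is hitting iff its cells are disjoint, and two clause-sets are logically equivalent iff their cells have the same union. An fs-extension halves a cell, and an fs-resolution joins two halves.

For $F\in\Uhit$ we have $\sum_{C\in F}2^{-\abs C}=1$, every variable of $F$ occurs in both signs, and $\delta(F)\ge1$ by \cite{AL}. We can extend all clauses to length $n(F)$ and then resolve on one variable after the other. Thus the excess is well-defined, and
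\begin{equation}\label{eq:trivial}
 \ex(F)\le 2^{n(F)}-c(F).
\end{equation}

A \textbf{clause-factor} of $F\in\Uhit$ is a subset $F'\sse F$ logically equivalent to a single clause $C$. Its \textbf{residue} $G:=\set{D\sm C: D\in F'}$ and its \textbf{cofactor} $H:=(F\sm F')\cup\set C$ are in $\Uhit$. Counting gives $\delta(F)=\delta(G)+\delta(H)-1+\abs{\var(G)\cap\var(H)}$, whence $\delta(G),\delta(H)\le\delta(F)$. If there is a clause-factor with $1<c(F')<c(F)$, then $F$ is \textbf{clause-reducible}, and for such a factor $c(G),c(H)<c(F)$. Otherwise $F$ is \textbf{clause-irreducible}.

An \textbf{nfs-flip} replaces $E\cup\set x, E\cup\set{\ol x,y}$ by $E\cup\set{x,\ol y}, E\cup\set y$, where $x,y$ are literals of two different variables not occurring in $E$. It preserves $c$ and $\delta$, and it is performed by one fs-extension and one fs-resolution.

We use three results from the literature.
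\begin{description}
\item[(R1)] Every $F\in\Uhit$ with $n(F)\ge2$ and $\delta(F)\le3$ can be made clause-reducible by a possibly empty series of nfs-flips. For $\delta(F)=1$ no flip is needed \cite[Sections 5, 6]{KZ}.
\item[(R2)] Every clause-irreducible $F\in\Uhit$ with $n(F)\ge3$ has $c(F)\ge2n(F)-1$ \cite[Theorem 1.1]{MinMax}.
\item[(R3)] (Weil's bound for Kloosterman sums.) Let $\FF$ be a field of characteristic $2$ with $q$ elements and trace $\Tr:\FF\to\FF_2$. For $\gamma\in\FF\sm\set0$ we have $\abs{\sum_{u\ne0}(-1)^{\Tr(u+\gamma/u)}}\le2\sqrt q$ \cite[Theorem 5.45]{LN}.
\end{description}

\section{Collapsing clause-factors: the upper bounds}\label{sec:upper}

A clause-factor can be collapsed without touching the other clauses:

\begin{lemma}\label{lem:factor}
Consider a clause-factor of $F\in\Uhit$ with residue $G$ and cofactor $H$. There is an fs-path from $F$ to $H$ whose members have at most $c(F)+\ex(G)$ clauses. Thus $\ex(F)\le\max(\ex(G),\ex(H))$.
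\end{lemma}
\begin{proof}
Let the factor $F'$ be equivalent to the clause $C$. Take an optimal fs-path from $G$ to $\set\bot$, with its new variables renamed so that they do not occur in $C$. Add the literals of $C$ to all its clauses, and then add $F\sm F'$ to all its members. The second assertion follows since $c(H)\le c(F)$. \qed
\end{proof}

\subsection{Bounds in the deficiency}

\begin{lemma}\label{lem:def3}
$\EXD(1)=0$ and $\EXD(2)=\EXD(3)=1$.
\end{lemma}
\begin{proof}
For $n(F)\le1$ the excess is $0$. Otherwise (R1) leads to a clause-reducible clause-set with the same $c$ and $\delta$, using at most one additional clause, and none for $\delta(F)=1$. Now the upper bounds follow from Lemma \ref{lem:factor} by induction on $c(F)$. The lower bound is given by $\mathcal F_3$. \qed
\end{proof}

In general we create factors by splitting on a frequent literal:

\begin{lemma}\label{lem:clogc}
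For $F\in\Uhit$ we have $\ex(F)\le c(F)\log c(F)$.
\end{lemma}
\begin{proof}
We use induction on $c:=c(F)$, where $c=1$ is trivial. For $c\ge2$ a shortest clause $C\in F$ has $1\le\abs C\le\log c$, and it clashes with all other clauses. So there is a literal $x$ with $\ol x\in C$ which occurs in $d\ge(c-1)/\log c$ clauses. Extend every clause containing neither $x$ nor $\ol x$ by the variable of $x$. The result has at most $2c-1$ clauses and consists of two clause-factors, equivalent to $\set{\ol x}$ and to $\set x$. Their residues $G_1$, $G_2$ have $c(G_1)=c-d$ and $c(G_2)\le c-1$.

While the first factor is collapsed, the number of clauses exceeds $c$ by at most
\[
 c-1+\ex(G_1)\le d\log c+(c-d)\log c=c\log c .
\]
Then at most $c$ clauses are left, and collapsing the second factor needs at most $\ex(G_2)\le c\log c$ more. It remains to resolve $\set x$ and $\set{\ol x}$. \qed
\end{proof}

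\begin{corollary}\label{cor:upperdef}
For $k\ge1$ we have $\EXD(k)\le(2k+1)\log(2k+1)$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:factor} and induction on $c(F)$, it suffices to consider clause-irreducible $F$ with $\delta(F)\le k$. Here $n(F)\le k+1$, by (R2) if $n(F)\ge3$ and trivially otherwise. So $c(F)\le2k+1$, and Lemma \ref{lem:clogc} applies. \qed
\end{proof}

\subsection{The bound in the number of variables}

If there are very many clauses, then most cells have low dimension. A random cube then swallows more cells than it creates by cutting.

\begin{theorem}\label{thm:uppervar}
For $n\ge1$ we have $\EXV(n)\le9n\cdot2^{n-\lfloor\sqrt n/2\rfloor}$.
\end{theorem}
\begin{proof}
Let $t:=\lfloor\sqrt n/2\rfloor$ and $A:=2^{n-t}$. We show $\ex(F)\le9nA$ for $F\in\Uhit$ with $\var(F)\sse\set{1,\dots,n}$, by induction on $c:=c(F)\le2^n$. For $c\le9A$ this is Lemma \ref{lem:clogc}. So assume $c>9A$, which implies $t\ge4$.

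Take $t$ disjoint groups of $4t$ coordinates. In every group choose one coordinate and a value for it, uniformly and independently. This defines a cube $Q$ with $\abs Q=A$. For a cell $D$ let $f_D$ be the number of chosen coordinates which are free in $D$. Let $\Delta_D:=f_D-1$ if $D$ meets $Q$, and $\Delta_D:=0$ otherwise.

If $D$ meets $Q$, then $f_D$ fs-extensions split $D$ into $D\cap Q$ and $f_D$ cubes outside of $Q$. At most $A$ cells meet $Q$, so doing this for all of them adds at most $tA$ clauses. The cubes $D\cap Q$ now form a clause-factor, whose residue has excess at most $A$ by \eqref{eq:trivial}. So with at most $(t+1)A\le9nA$ additional clauses we reach a clause-set over $\set{1,\dots,n}$ with $c+1+\sum_D\Delta_D$ clauses. It remains to show that $1+\sum_D\Delta_D$ has negative expectation, since then the induction hypothesis applies for some $Q$.

Let $D$ have dimension $d$, and let $p_i$ be the proportion of group $i$ which is free in $D$, so that $\sum_ip_i\le d/(4t)$. Then
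\begin{gather*}
 2^{-t}\ \le\ \Pr[D\cap Q\ne\emptyset]=\prod_i\frac{1+p_i}2\ \le\ 2^{-t}e^{d/(4t)},\\
 \Ex[f_D\mid D\cap Q\ne\emptyset]=\sum_i\frac{2p_i}{1+p_i}\ \le\ \frac d{2t}.
\end{gather*}
For $d\le t$ we get $\Ex\Delta_D\le-\frac12\cdot2^{-t}$. For $d>t$ we get $\Ex\Delta_D\le2^{-t}e^{3d/(4t)}\le2^{-t}\cdot3\cdot2^{d-t}$, using $e^{3/4}<3$ and $e^{3/(4t)}<2$. The numbers $2^{d-t}$ add up to $A$ over all cells, and in particular at most $A$ cells have $d>t$. Hence
\[
 1+\sum_D\Ex\Delta_D\ \le\ 1+2^{-t}\Bigl(3A-\frac{c-A}2\Bigr)\ <\ 1-2^{-t}A\ \le\ 0 ,
\]
as required. \qed
\end{proof}

\section{A partition from two parabolas}\label{sec:parabolas}

The idea of the construction is as follows. Place masses on the points of a field, such that the total mass cannot vanish, and consider their barycentre. Changing the mass at the barycentre does not move it, while changing one other mass does. So the mass distributions are partitioned into axis-parallel lines. We need in addition that every axis-parallel flat which has the dimension of the parts, but is not a part, meets parts in nearly all directions. For this we couple two barycentres. (The result is an affine vector space partition over $\FF_2$; see \cite{BFIK} for such partitions and their relation to spreads.)

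Let $\FF$ be a field of characteristic $2$ with $q\ge64$ elements. Let $V$ and $T$ be the sets of elements of trace $0$ and $1$, and fix $\alpha\in T$. The maps $P_1,P_2:\FF\to\FF^2$,
\[
 P_1(z):=(z,\,z^2),\qquad P_2(z):=(z,\,z^2+\alpha z),
\]
are additive and injective. The \textbf{slope} of $w\in\FF^2$ with $w_1\ne0$ is $w_2/w_1$. For $s\in T$ the slope of $P_1(s)$ is $s\in T$, and the slope of $P_2(s)$ is $s+\alpha\in V$. Thus $P_1(s_1),P_2(s_2)$ is a basis of $\FF^2$ for all $s_1,s_2\in T$.

Let $B:=\set{1,2}\times\FF$ be the set of \textbf{indices}. For $y\in V^B$ and $\theta\in\FF^2$ let
\begin{equation}\label{eq:phi}
 \Phi(y,\theta):=\sum_{a=1}^2\Bigl(\theta_aP_a(\alpha)+\sum_{l\in\FF}(\theta_a+l)\,P_a(y_{a,l})\Bigr)\in\FF^2 .
\end{equation}
With the total masses $s_a=s_a(y):=\alpha+\sum_ly_{a,l}\in T$ this reads
\begin{equation}\label{eq:affine}
 \Phi(y,\theta)=\theta_1P_1(s_1)+\theta_2P_2(s_2)+\Phi(y,0).
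\end{equation}

\begin{definition}
For $y\in V^B$ let $\theta(y)$ be the solution of $\Phi(y,\theta)=0$, which exists and is unique by \eqref{eq:affine}. The set of \textbf{selected indices} is $S(y):=\set{(1,\theta_1(y)),(2,\theta_2(y))}$.
\end{definition}

\begin{lemma}\label{lem:sensitive}
If $y,y'\in V^B$ differ at exactly one index $\beta$, then $S(y')=S(y)$ iff $\beta\in S(y)$.
\end{lemma}
\begin{proof}
For $\beta=(a,l)$ we have $\Phi(y',\theta(y))=(\theta_a(y)+l)\,P_a(y_\beta+y'_\beta)$ by \eqref{eq:phi}, and this vanishes iff $\theta_a(y)=l$. \qed
\end{proof}

The only use of (R3) is in the next lemma.

\begin{lemma}\label{lem:slope}
Consider $a\in\set{1,2}$ and $w\in\FF^2\sm P_a(\FF)$. Each of $V$, $T$ contains an element $z$ such that the slope of $w+P_a(z)$ exists and lies in $V$. For such $z$ there is $s\in T$ with $w+P_a(z)\in\FF\cdot P_2(s)$.
\end{lemma}
\begin{proof}
Write $w=P_a(w_1)+(0,\gamma)$, so that $\gamma\ne0$, and let $u:=z+w_1$. For $u\ne0$ the slope of $w+P_a(z)=P_a(u)+(0,\gamma)$ is $u+\gamma/u$ if $a=1$, and $u+\gamma/u+\alpha$ if $a=2$. So it suffices that $\Tr(u)$ and $\Tr(\gamma/u)$ can be prescribed arbitrarily. The number of $u\ne0$ with prescribed traces is, for appropriate signs,
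\[
 \frac14\sum_{u\ne0}\bigl(1\pm(-1)^{\Tr(u)}\bigr)\bigl(1\pm(-1)^{\Tr(\gamma/u)}\bigr)\ \ge\ \frac{q-3-2\sqrt q}4\ >\ 0 .
\]
For the last assertion let $s$ be the slope plus $\alpha$. \qed
\end{proof}

We come to the central property of the construction:

\begin{lemma}\label{lem:plane}
Consider $y^0\in V^B$ and a two-element set $I\sse B$ with $I\ne S(y^0)$. Let $Y$ be the set of all $y\in V^B$ which agree with $y^0$ outside of $I$. Then $\bigcup_{y\in Y}S(y)$ contains at least $2q-24$ of the $2q$ indices.
\end{lemma}
\begin{proof}
The linear map $(w_1,w_2)\mapsto(w_1,w_2+\alpha w_1)$ exchanges $P_1$ and $P_2$, so the roles of $a=1,2$ are symmetric. Thus it suffices to show, for every kind of $I$, that $\theta_1$ misses at most $12$ values on $Y$. By \eqref{eq:affine} we have for all $\lambda,\mu\in\FF$:
\begin{equation}\label{eq:crit}
 \theta_1(y)=\lambda\iff\Phi(y,(\lambda,\mu))\in\FF\cdot P_2(s_2).
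\end{equation}

\emph{Case 1: $I=\set{(1,j),(2,j')}$.} On $Y$ the pair $(s_1,s_2)$ runs through $T\times T$. The vector $b:=\Phi(y,(j,j'))$ is constant on $Y$, and $b\ne0$ since $I\ne S(y^0)$. For $\lambda\ne j$ and $w:=b/(\lambda+j)$ we have
\[
 \Phi(y,(\lambda,j'))=(\lambda+j)\,(w+P_1(s_1)).
\]
If $w\notin P_1(\FF)$, then by Lemma \ref{lem:slope} we can choose $s_1$ and then $s_2$ such that the right side of \eqref{eq:crit} holds. And $w\in P_1(\FF)$ means $(\lambda+j)b_2=b_1^2$, which holds for at most one $\lambda$ because $b\ne0$. So at most two values are missed.

\emph{Case 2: $I=\set{(2,j),(2,j')}$.} On $Y$ the mass $s_1$ is constant, and with $z:=y_{2,j'}$ the pair $(z,s_2)$ runs through $V\times T$. By \eqref{eq:phi} there is a vector $b$, independent of $y\in Y$ and of $\lambda$, such that
\[
 \Phi(y,(\lambda,j))=(j+j')\,(w+P_2(z)),\qquad w:=\frac{b+\lambda P_1(s_1)}{j+j'} .
\]
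If $w\notin P_2(\FF)$, then by Lemma \ref{lem:slope} we can choose $z$ and then $s_2$ such that the right side of \eqref{eq:crit} holds. And $w\in P_2(\FF)$ means $w_2=w_1^2+\alpha w_1$, an equation of degree exactly $2$ in $\lambda$, because $s_1\ne0$. So again at most two values are missed.

\emph{Case 3: $I=\set{(1,j),(1,j')}$.} On $Y$ the mass $s_2$ is constant. Let $m:=s_2+\alpha$. The linear form $f(w):=w_2+mw_1$ has kernel $\FF\cdot P_2(s_2)$. The additive group $W:=f(P_1(V))=\set{z^2+mz:z\in V}$ has at least $q/4$ elements, so
\[
 W^\perp:=\set{u\in\FF:\Tr(uv)=0\text{ for all }v\in W}
\]
has at most $4$. The values of $f(\Phi(y,(\lambda,0)))$ on $Y$ form a coset of the group $(\lambda+j)W+(\lambda+j')W$. If $\lambda$ is missed, then by \eqref{eq:crit} this group is not $\FF$, and so there is $\gamma\ne0$ with $\gamma(\lambda+j),\gamma(\lambda+j')\in W^\perp$. The sum of these two elements is $\gamma(j+j')\ne0$. So they are different, and as an ordered pair they determine $\gamma$ and then $\lambda$. Hence at most $4\cdot3=12$ values are missed. \qed
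\end{proof}

\section{From masses to boolean variables}\label{sec:bits}

We now substitute a function of $r$ boolean variables for every mass, a standard device in proof complexity (see \cite{BN}). Besides $q$ we fix integers $\rho$, $r$ with
\begin{equation}\label{eq:param}
 \rho\ge2,\qquad r\ge q\rho^2,\qquad n:=2qr\le2^\rho .
\end{equation}
The function is a disperser for bit-fixing sources, obtained by the usual random choice, which is also a proper colouring:

\begin{lemma}\label{lem:gadget}
There is $g:\set{0,1}^r\to V$ which takes different values at any two points of Hamming distance $1$, and which maps every cube of dimension $\rho$ onto $V$.
\end{lemma}
\begin{proof}
Split $V$ into two sets of size $q/4$. Choose the values of $g$ uniformly and independently, from the first set at points of even weight, and from the second set at points of odd weight. A given cube of dimension $\rho$ misses a given value with probability $(1-4/q)^{2^{\rho-1}}\le\exp(-2^{\rho+1}/q)\le e^{-4r}$. There are at most $3^r$ cubes and $q/2\le r$ values, and $3^rr\,e^{-4r}<1$. \qed
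\end{proof}

Let $\Sigma:=\set{0,1}^r$, and identify $\set{0,1}^n$ with $\Sigma^B$, so that every index $\beta$ has a \textbf{block} of $r$ coordinates. For $x\in\Sigma^B$ let $g(x):=(g(x_\beta))_{\beta\in B}\in V^B$ and $S(x):=S(g(x))$. Let $D(x)$ be the cube through $x$ whose free coordinates are those of the two blocks in $S(x)$. By Lemma \ref{lem:sensitive} the map $S$ is constant on $D(x)$. Thus $D(x')=D(x)$ for $x'\in D(x)$, and these cubes partition $\set{0,1}^n$.

\begin{definition}\label{def:R}
$R\in\Uhit$ is the clause-set whose cells are the cubes $D(x)$. It has $2^{n-2r}$ clauses, all of length $n-2r$.
\end{definition}

Call a point $x$ of a cube $Q$ \textbf{rich in $Q$} if the sets $S(x')$, for $x'\in Q$ at Hamming distance at most $2\rho$ from $x$, together contain at least $2q-24$ indices.

\begin{lemma}\label{lem:rich}
If a cube $Q$ has dimension at least $2r$ and is not a cell of $R$, then at least half of its points are rich in $Q$.
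\end{lemma}
\begin{proof}
There are two blocks in each of which $Q$ has at least $\rho$ free coordinates, since otherwise its dimension would be less than $r+2q\rho\le2r$. Let $I$ consist of their indices.

Consider $x\in Q$ with $S(x)\ne I$. Take a cube $Q'$ with $x\in Q'\sse Q$, which has $\rho$ free coordinates in each of these two blocks and no others. By Lemma \ref{lem:gadget} the image $g(Q')$ is the set $Y$ of Lemma \ref{lem:plane} for $y^0=g(x)$. So $x$ is rich in $Q$.

It remains to show that $S(x)=I$ for at most half of the points of $Q$. Suppose first that $Q$ has a free coordinate outside of the two blocks. Flipping it changes exactly one entry of $g(x)$, at an index not in $I$. By Lemma \ref{lem:sensitive} this maps the points of $Q$ with $S(x)=I$ injectively to points of $Q$ with $S(x)\ne I$. If there is no such coordinate, then the free coordinates of $Q$ are precisely those of the two blocks. Then $S(x)=I$ holds nowhere on $Q$, since it would give $Q=D(x)$. \qed
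\end{proof}

\begin{corollary}\label{cor:irred}
$R$ is clause-irreducible and allows no nfs-flip.
\end{corollary}
\begin{proof}
An nfs-flip needs clauses of different lengths. Now let the cube $Q$ be a union of at least two cells; we have to show $Q=\set{0,1}^n$. For $x\in Q$ the blocks in $S(x)$ are entirely free in $Q$. So by Lemma \ref{lem:rich} the set $\Lambda$ of all $l$, such that the block $(1,l)$ is entirely free in $Q$, has at least $q-24>q/2$ elements.

Consider any $\theta\in\FF^2$. The values $\Phi(g(x),\theta)$ for $x\in Q$ include a coset of the group $\sum_{l\in\Lambda}(\theta_1+l)P_1(V)$. The elements $\theta_1+l$ generate $\FF$ additively, since there are more than $q/2$ of them. So this group contains $\FF\cdot P_1(z)$ for every $z\in V$. Different nonzero $z$ give different slopes, and thus the group is $\FF^2$. Hence $\theta=\theta(g(x))$ for some $x\in Q$. So every index is selected somewhere in $Q$, and every block is free. \qed
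\end{proof}

\section{Replacing sub-clause-sets: the lower bounds}\label{sec:lower}

A \textbf{line in direction $\beta\in B$} is a subset of $\Sigma^B$ obtained by fixing all blocks except block $\beta$. The following inequality is of Loomis--Whitney type \cite{LW}, and its proof uses the pruning argument known from the joints problem \cite{KSS}.

\begin{lemma}\label{lem:joints}
Consider a set $\LL$ of lines, a nonempty $X\sse\Sigma^B$, and an integer $L\ge1$. If every point of $X$ lies on lines of $\LL$ in at least $L$ directions, then $\abs X\ge(\abs X/\abs\LL)^L$.
\end{lemma}
\begin{proof}
Let $h:=\abs X/\abs\LL$. As long as some line of $\LL$ contains at least one but fewer than $h$ of the remaining points, delete these points. No line is used twice, so fewer than $h\abs\LL=\abs X$ points are deleted. We are left with a nonempty set $X'$ with property $(*_L)$: through every point of $X'$ there are lines in $L$ directions, each containing at least $h$ points of $X'$.

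Every nonempty set with $(*_L)$ has at least $h^L$ points, by induction on $L$. The case $L=0$ is trivial. For $L\ge1$ take a line with at least $h$ points of the set, say in direction $\beta$, and classify the points $x$ of the set by $x_\beta$. There are at least $h$ nonempty classes, and each has property $(*_{L-1})$. \qed
\end{proof}

From now on let $\sigma:=2^{n-32r}$. Below this size, every replacement of clauses of $R$ makes a loss:

\begin{theorem}\label{thm:stable}
Consider $G\sse R$ with $c(G)<\sigma$, and a hitting clause-set $G'$ over $\set{1,\dots,n}$ which is logically equivalent to $G$ and has no clause in common with $G$. Then $c(G')\ge\frac32c(G)$.
\end{theorem}
\begin{proof}
Assume $c(G')<\frac32c(G)$, so that $G\ne\emptyset$. Let $U$ be the union of the cells of $G$; thus $\abs U=2^{2r}c(G)$. The cells of $G'$ partition $U$, and those of dimension less than $2r$ cover at most $2^{2r-1}c(G')<\frac34\abs U$ points. No cell of $G'$ is a cell of $R$, since the cells of $R$ inside $U$ are those of $G$. Let $X$ be the set of all points of $U$ which are rich in their cell of $G'$. By Lemma \ref{lem:rich} we have $\abs X>\frac18\abs U$.

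Every cell of $G$ contains $2\cdot2^r$ lines, so together they contain $2^{1-r}\abs U$ lines. Let $\LL$ be the set of all translates (modulo $2$) of these lines by vectors of Hamming weight at most $2\rho$. There are at most $n^{2\rho}\le2^{2\rho^2}$ such vectors, and so
\[
 \abs X/\abs\LL\ \ge\ 2^{r-4-2\rho^2}\ \ge\ 2^{r-3\rho^2}.
\]

Consider $x\in X$. For at least $2q-24$ indices $\beta$ there is $x'\in U$ at distance at most $2\rho$ from $x$ with $\beta\in S(x')$. The line through $x'$ in direction $\beta$ lies in $D(x')$, which is a cell of $G$. So the line through $x$ in direction $\beta$ belongs to $\LL$. Now Lemma \ref{lem:joints} and \eqref{eq:param} yield
\[
 \log\abs U\ \ge\ (2q-24)(r-3\rho^2)\ \ge\ n-24r-6q\rho^2\ \ge\ n-30r .
\]
Hence $c(G)\ge2^{n-32r}=\sigma$, a contradiction. \qed
\end{proof}

Further variables are of no help here. Suppose that a hitting clause-set contains a variable on which its boolean function does not depend. Then we can satisfy a literal of this variable which occurs, and get an equivalent hitting clause-set with fewer clauses. Applying Theorem \ref{thm:stable} after the removal of common clauses, we see that every $G\sse R$ with $c(G)<\sigma$ is the unique smallest hitting clause-set for its boolean function.

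\begin{theorem}\label{thm:barrier}
Consider $F_0,\dots,F_m\in\Uhit$, over arbitrary variables, with $F_0=R$, $F_m\ne R$ and $c(F_m)\le c(R)$. If $c(F_i\sm F_{i+1})\le t$ for all $i<m$, then
\[
 \max_i c(F_i)\ \ge\ c(R)+\frac{\sigma-t}2 .
\]
In particular $\ex(R)\ge\sigma/2-1$.
\end{theorem}
\begin{proof}
Set all variables outside of $\set{1,\dots,n}$ to false in all $F_i$. The results are in $\Uhit$, no number of clauses has grown, and every step still removes at most $t$ clauses. If $F_m$ contained such a variable, then it has lost a clause, so in any case the last member is still different from $R$. Thus we may assume that all $F_i$ are over $\set{1,\dots,n}$.

Let $G_i:=R\sm F_i$ and $G'_i:=F_i\sm R$. The cells of either partition the set of points not covered by the cells of $R\cap F_i$. So by Theorem \ref{thm:stable}
\begin{equation}\label{eq:loss}
 c(G_i)<\sigma\ \Longrightarrow\ c(F_i)-c(R)=c(G'_i)-c(G_i)\ge\tfrac12c(G_i).
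\end{equation}
From $F_m\ne R$ we get $G_m\ne\emptyset$, and then \eqref{eq:loss} and $c(F_m)\le c(R)$ force $c(G_m)\ge\sigma$. Since $G_0=\emptyset$ and $c(G_{i+1})\le c(G_i)+t$, there is $i$ with $\sigma-t\le c(G_i)<\sigma$. For this $i$ the assertion follows from \eqref{eq:loss}. For fs-paths we can take $t=2$. \qed
\end{proof}

Together with Corollary \ref{cor:upperdef} and Theorem \ref{thm:uppervar}, the following completes the proof of Theorem \ref{thm:main}.

\begin{corollary}\label{cor:lower}
$\EXV(N)\ge2^{N-O(\sqrt N\log N)}$ and $\EXD(k)\ge k\cdot2^{-O(\sqrt{\log k}\,\log\log k)}$. Both bounds are realised by clause-irreducible clause-sets.
\end{corollary}
\begin{proof}
For large $N$ let $\rho:=\lceil\log N\rceil$, let $q$ be the largest power of $2$ with $2q^2\rho^2\le N$, and let $r:=\lfloor N/(2q)\rfloor$. Then $q\ge64$, conditions \eqref{eq:param} hold, and $N\ge n>N-2q\ge N-r$. From $8q^2\rho^2>N$ we get $r<\rho\sqrt{2N}$. So $\log\sigma\ge N-33r\ge N-33\rho\sqrt{2N}$, and the first bound follows by Theorem \ref{thm:barrier}. For the second bound take $N:=\lfloor\log k\rfloor$, and note $\delta(R)\le c(R)\le2^N\le k$. Irreducibility is Corollary \ref{cor:irred}. \qed
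\end{proof}

We conclude with an application. A step of unweighted MaxSAT resolution \cite{BLM} replaces two clauses of a multiset by other clauses, such that every assignment falsifies as many clauses as before. A derivation starting from an element of $\Uhit$ therefore stays in $\Uhit$ (tautologies being discarded), and Theorem \ref{thm:barrier} applies with $t=2$:

\begin{corollary}
With the parameters from the proof of Corollary \ref{cor:lower}, every unweighted MaxSAT resolution refutation of $R$, starting with one copy of each clause, at some point holds at least $c(R)+2^{n-O(\sqrt n\log n)}$ clauses.
\end{corollary}

In contrast, ordinary resolution refutes every unsatisfiable clause-set with $n$ variables while storing only $n+O(1)$ clauses besides the input \cite{ET}.

\section{Conclusion and outlook}\label{sec:concl}

One borrowed clause suffices up to deficiency $3$ and no further. For deficiency at most $k$ the worst case is $k^{1\pm o(1)}$ clauses, and for at most $n$ variables it is $2^{n-n^{1/2+o(1)}}$. The main tools were:
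\begin{itemize}
\item Collapsing a random cube, which removes clauses at moderate cost whenever there are very many (Theorem \ref{thm:uppervar}).
\item A partition into planes, such that every other axis-parallel plane meets parts in all but $24$ directions (Lemma \ref{lem:plane}).
\item The passage from this local property to a loss for all small replacements (Theorem \ref{thm:stable}).
\end{itemize}
Two gaps remain. The quantity $n-\log\EXV(n)$ lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$, and we do not know whether the logarithm is needed. We also do not know whether $\EXD(k)$ is sublinear, linear or superlinear. The first open value is $\EXD(4)$, where by Lemma \ref{lem:factor} and (R2) only clause-sets with at most five variables have to be considered.

\end{document}
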